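# Exact identifiability thresholds for super-resolution and heterogeneous multi-reference alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning a signal of length $KL$ from randomly shifted noisy copies, each seen only on a regular grid of $L$ points. The observations follow an equally weighted mixture of $K$ cyclic orbits. For every $L\ge19$, we prove that three moments determine a generic signal uniquely, up to the symmetries of the model, if and only if $K\le\lfloor L/6\rfloor+1$. This settles a conjecture of Bendory, Jaffe, Leeb, Sharon and Singer, and exceeds the conjectured range when $6$ divides $L$. The same threshold holds for every prescribed vector of mixture weights. For unknown generic weights, the threshold for unique recovery is $\lceil L/6\rceil$. Finally, with known weights, $n$ observations and noise level $\sigma\ge1$, the local minimax risk is of order $\min(1,\sigma^6/n)$ up to the threshold and at least of order $\min(1,\sigma^8/n)$ beyond it.

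## 1 Introduction

The method of moments is a standard way to learn a latent-variable model without estimating the latent variables. It applies, for instance, to Gaussian mixtures (Hsu and Kakade [10]). It is especially useful in multi-reference alignment (MRA), a model motivated by cryo-electron microscopy in which each observation is a noisy, randomly shifted copy of an unknown signal. At a high noise level $\sigma$, the sample complexity is of order $\sigma^{2d}$, where $d$ is the number of moments needed to identify the signal (Bandeira et al. [4, 5], Abbe et al. [1]).

Bendory et al. [6] introduced a version in which the copies are also subsampled. A signal $z\in\mathbb R^{KL}$ is observed through independent copies of
$$Y[i]=z[Ki-S]+\sigma\xi[i],\qquad i\in\mathbb Z_L,\tag{1}$$
where $S$ is uniform on $\mathbb Z_{KL}$ and $\xi$ is an independent standard Gaussian vector. Three moments are needed even when $K=1$. The question is how large the super-resolution factor $K$ can be before three moments stop being enough. Model (1) is the equal-weight case of heterogeneous MRA, where each observation comes from one of $K$ signals of length $L$.

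Several approaches to heterogeneous MRA have been proposed. Perry et al. [11] use fifth moments. Boumal et al. [7] recover about $\sqrt L$ signals numerically from three moments, and Wein [13] proves a guarantee for $\sqrt L/\operatorname{polylog}L$ random signals. Bandeira et al. [4] give Jacobian and Hessian tests that can be run for a given pair $(K,L)$, and conjecture that identifiability extends to the parameter-counting bound, about $L/6$. Recent work of Balanov et al. [3] and of Weicht and Wein [12] treats projected and dihedral variants of MRA.

There are
$$N=\Big\lceil\frac{(L+1)(L+2)}6\Big\rceil+\Big\lfloor\frac L2\Big\rfloor+2\ \le\ \frac{L^2}6+L+3\tag{2}$$
linearly independent homogeneous shift-invariant polynomials of degrees one to three. Bendory et al. [6] ran the Hessian test for $L\le192$. They conjectured that, for every $L$, three moments identify a generic signal in (1), up to the symmetries of the model, whenever
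$$K<(N+1)/(L+1)\tag{3}$$
(Conjecture 3.5 in the arXiv version of [6]).

We prove this conjecture for all $L\ge19$, which includes every length left open in [6], and we find the exact threshold. There are two difficulties. First, the rank conditions must be proved for all $L$, although the parameter count can have only a bounded amount of slack. We do this by degenerating the signals to sparse vectors. Second, the classical route from rank conditions to uniqueness (Chiantini and Ciliberto [8], Chiantini and Ottaviani [9]) varies the mixture weights, so it does not apply to the equal weights in (1). We show instead that a second solution would create a linear relation between critical points of a variable cubic polynomial. Analytic continuation to an explicit cubic rules out such a relation.

**Outline of the paper.** Section 2 describes the mixture model, the estimator and the risk. Section 3 states the identifiability results. Sections 4 and 5 give upper and lower bounds on the risk. All proofs are in the appendices.

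**Notation:** The vectors $\delta_i$, $i\in\mathbb Z_L$, form the standard basis of $\mathbb C^L$, and $\tau\delta_i=\delta_{i+1}$. We write $V$ for the space of $\tau$-invariant complex polynomials of degree at most three, so $\dim V=N+1$. For $x\in\mathbb C^L$, the form $m(x)\in V^*$ is evaluation at $x$. A property is *generic* if it holds outside the zero set of a nonzero polynomial.

## 2 Estimation procedure

### 2.1 Reduction to a mixture

Let $w_1,\dots,w_K>0$ sum to one and let $x=(x_1,\dots,x_K)\in(\mathbb R^L)^K$. We observe independent copies $Y_1,\dots,Y_n$ of
$$Y=\tau^sx_J+\sigma\xi,\qquad \mathbb P(J=j)=w_j,\tag{4}$$
where $s$ is uniform on $\mathbb Z_L$, the variables $s,J,\xi$ are independent, and $\sigma$ is known. Model (1) is the case $w_j=1/K$, $x_j[i]=z[Ki+j]$.

The law of $\tau^sx_J$ is shift-invariant. Hence the first three moments of $Y$ carry the same information as
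$$\Phi_w(x)=\sum_{j=1}^Kw_j\,m(x_j)\in V^*.$$

### 2.2 Estimating the signals

For $f\in V$, the statistic
$$\widehat\Phi(f)=\frac1n\sum_{i=1}^n\Big(f(Y_i)-\frac{\sigma^2}2\Delta f(Y_i)\Big)$$
is unbiased for $\Phi_w(x)(f)$. Fix a norm on $V^*$ and a bound $B$ on $\|x\|$. For known $w$, let $\widehat x$ be a measurable minimizer of $\|\Phi_w(x')-\widehat\Phi\|$ over real $x'$ with $\|x'\|\le B$.

### 2.3 Risk measure

Let $G_w$ be the finite group generated by separate shifts of the $x_j$ and by permutations of the signals that preserve $w$. It leaves the law of $Y$ unchanged. We therefore use the risk $\mathbb E\rho(\widehat x,x)^2$, where
$$\rho(x',x)=\min_{g\in G_w}\|x'-gx\|.$$

## 3 Main results

Consider the following two properties of a pair $(K,L)$.

- **(H1)** There are $x_1,\dots,x_K\in\mathbb C^L$ such that the $KL$ linear forms $f\mapsto\partial_if(x_j)$ are independent on $V$, and their common kernel contains an $f$ with $\nabla^2f(x_1)$ invertible.
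- **(H2)** The same holds with the $K$ forms $f\mapsto f(x_j)$ added to the list.

These are versions of the Jacobian and Hessian tests of [4], for known and unknown weights respectively.

**Proposition 3.1.** *Let $L\ge19$. Then (H1) holds for $K\le\lfloor L/6\rfloor+1$, and (H2) holds for $K\le\lceil L/6\rceil$.*

The first theorem concerns prescribed weights, and so includes model (1).

**Theorem 3.1.** *Let $L\ge19$ and fix any positive weights $w$.*

1. *If $K\le\lfloor L/6\rfloor+1$, there is a nonempty Zariski-open set $\mathcal G_w\subset(\mathbb R^L)^K$ such that, for $x\in\mathcal G_w$, the differential $d\Phi_w(x)$ is injective and every solution of $\Phi_w(x')=\Phi_w(x)$ belongs to $G_wx$.*
2. *If $K>\lfloor L/6\rfloor+1$, this equation has infinitely many real solutions for generic $x$.*

The second theorem concerns unknown weights.

**Theorem 3.2.** *Let $L\ge19$. If $K\le\lceil L/6\rceil$, a generic pair $(w,x)$ is determined by $\Phi_w(x)$ among all $K$-component mixtures, up to shifts and relabelling. If $K>\lceil L/6\rceil$, a generic pair shares its first three moments with infinitely many others.*

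For $L\ge19$, condition (3) is equivalent to $K\le\lceil L/6\rceil$. Thus Theorem 3.1 proves the conjecture of [6], and Theorem 3.2 gives unique recovery at the bound conjectured in [4]. The count behind (3) includes $K-1$ parameters for the weights. These are known in (1), which allows one more signal exactly when $6$ divides $L$.

## 4 Convergence rate

**Theorem 4.1.** *Let $L\ge19$ and $K\le\lfloor L/6\rfloor+1$. Let $\mathcal C\subset\mathcal G_w\cap\{\|x\|\le B\}$ be compact. There is a constant $C$ such that, for all $n\ge1$ and $\sigma\ge1$,*
$$\sup_{x\in\mathcal C}\mathbb E\rho(\widehat x,x)^2\le C\min(1,\sigma^6/n).$$

The constant depends on $K,L,w,B$ and $\mathcal C$. The result is statistical: we do not claim that $\widehat x$ can be computed in polynomial time.

## 5 Lower bounds

**Theorem 5.1.** *Let $L\ge19$ and let $\mathcal C\subset(\mathbb R^L)^K$ be a ball of positive radius. Put $d=3$ if $K\le\lfloor L/6\rfloor+1$, and $d=4$ otherwise. There is $C'>0$ such that, for all $n\ge1$ and $\sigma\ge1$,*
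$$\inf_{\widetilde x}\sup_{x\in\mathcal C}\mathbb E\rho(\widetilde x,x)^2\ge C'\min(1,\sigma^{2d}/n),$$
*where the infimum is over all estimators.*

The rate of Theorem 4.1 is therefore minimax on every closed ball contained in $\mathcal G_w$. In model (1), it is attainable for a signal of length $KL$ precisely when $KL\le L^2/6+L$.

## Appendix A. Proof of Proposition 3.1

Both properties pass to smaller $K$ by discarding points other than $x_1$, and (H2) implies (H1). Write $k=K-1$. It suffices to prove (H2) for $6k+1\le L\le6k+6$ with $k\ge3$, and (H1) for $L=6k$ with $k\ge4$. As in interpolation theory (Alexander and Hirschowitz [2]), we move the points to a special position and examine the limiting equations.

### A.1 Coordinates and a reduced system

Let $E=\mathbb C^L\oplus\mathbb Ce$, with $\delta_\infty=e$ and $\tau e=e$. Identify $f\in V$ with the invariant symmetric trilinear form $F$ on $E$ such that, for $v=e+x$,
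$$f(x)=F(v,v,v),\quad \partial_if(x)=3F(v,v,\delta_i),\quad \partial_i\partial_jf(x)=6F(v,\delta_i,\delta_j).\tag{5}$$
The numbers $[i,j,l]=F(\delta_i,\delta_j,\delta_l)$ are coordinates on $V$, one for each translation class of three-element multisets in $\mathbb Z_L\cup\{\infty\}$. We always write $H=F(\delta_0,\cdot,\cdot)$.

Put $h=L/2$. Every term involving $h$, or the coordinates $U$ below, is omitted when $L$ is odd. Define
$$q=\Big\lfloor\frac{L-1}2\Big\rfloor-k,\qquad A=\{q+1,\dots,L-q-1\}\setminus\{h\},\qquad I=\{\pm1,\dots,\pm q,h,\infty\}.$$
Then $A=-A$ and $|A|=2k$. Two elements of $A$ differ by at most $q$, except for the pair $\{2k,4k\}$ when $L=6k$. That exceptional pair has its difference in $A$.

Call a coordinate *degenerate* if a finite index is repeated. Call any other coordinate *long* if two of its indices differ by an element of $A$, and *short* otherwise. Let $V_0$ be the subspace where the degenerate coordinates vanish. Let $V_s\subset V_0$ be the subspace where the long ones also vanish. We name the following short coordinates:
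$$\begin{aligned}
T(g,d)&=[0,g,d]\quad(1\le g<d\le q),&\qquad U(g)&=[0,g,h]\quad(k<g\le q),\\
P(g)&=[0,g,\infty]\quad(1\le g\le q\text{ or }g=h),& c&=[0,\infty,\infty].
\end{aligned}$$
They are distinct. The other short coordinates are $[\infty,\infty,\infty]$ and, when $3q\ge L$, the triangles whose three cyclic gaps are at most $q$. These occur in none of the reduced rows below, and we set them to zero.

For $F\in V_s$ and $1\le i,j\le q$, translation invariance gives
$$\begin{aligned}
&H(\delta_i,\delta_j)=T(i,j),\quad H(\delta_{-i},\delta_{-j})=T(j-i,j)\qquad(i<j),\\
&H(\delta_{-i},\delta_j)=T(i,i+j),\ U(i),\ 0\quad\text{for }i+j\le q,\ i+j=h,\ i+j\in A\text{ respectively},\\
&H(\delta_i,\delta_h)=U(i),\quad H(\delta_{-i},\delta_h)=U(h-i)\qquad(i>k;\text{ both vanish for }i\le k),\\
&H(\delta_{\pm i},e)=P(i),\quad H(\delta_h,e)=P(h),\quad H(e,e)=c.
\end{aligned}\tag{6}$$
Also $H(\delta_i,\delta_i)=0$ for finite $i$, and $H(\delta_a,\cdot)=0$ for $a\in A$.

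Choose an ordering $a_1,\dots,a_{2k}$ of $A$ and vectors $y_a\in E$ with $y_{-a}=\tau^{-a}y_a$. They define two kinds of linear forms on $V_s$:

- the *pair rows* $H(y_{a_j},\delta_{a_j-a_i})$, for $i<j$ with $a_j-a_i\notin A$;
- the *square rows* $Q_a=H(y_a,y_a)$, for $a\in A$.

The *full system* consists of all these rows. The *half system* contains all pair rows, but contains $Q_a$ only when $a$ comes after $-a$. For $i<j$, put $\mu_{i,j}=H(y_{a_i},\delta_{a_i-a_j})$. We seek data and a solution $F\in V_s$ of the system such that:

- **(C1)** The rows are linearly independent.
- **(C2)** $H$ is nondegenerate on the span of the $\delta_i$, $i\in I$.
- **(C3)** If $L>6k$, then $\mu_{2r-1,2r}\ne0$ for $1\le r\le k$. If $L=6k$, this holds for $r\le k-2$, and the matrix $M=(\mu_{i,j})$, with $i\in\{2k-3,2k-2\}$ and $j\in\{2k-1,2k\}$, is invertible.

By Lemma A.1 below, these conditions give (H2) for the full system and (H1) for the half system. To check (C1), we choose as many coordinates as there are rows and call them pivots. We then show that a solution whose other coordinates vanish is zero.

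### A.2 The case $L=6k+1$ or $L\ge6k+3$

Use the full system and the increasing order on $A$. Write $a=q+d$, with $d\in D=A-q$. Then $-a=q+d^*$, where $d^*=L-2q-d$. In this case $D\subset\{1,\dots,q\}$.

Let $0<\theta<1/2$. Set $\beta_q=\theta$, set $\beta_{q^*}=1-\theta$ if $q\in D$, and set all other $\beta_d$, $1\le d\le q$, equal to $1/2$. Thus $\beta_d+\beta_{d^*}=1$ on $D$. The vectors
$$y_{q+d}=\beta_d\delta_d+\beta_{d^*}\delta_{-q}+e\tag{7}$$
satisfy $y_{-a}=\tau^{-a}y_a$. By (6), the rows are
$$\begin{aligned}
&\beta_dT(g,d)+P(g)+\mathbf 1_{\{g=k+1\}}\beta_{d^*}U(q)&&(g\ge1;\ d,\,d-g\in D),\\
&c+2\beta_dP(d)+2\beta_{d^*}P(q)&&(d\in D).
\end{aligned}\tag{8}$$

**Condition (C1).** Take as pivots the displayed $T(g,d)$ and the $P(d)$ with $d\in D$. Either $P(q)$ is not a pivot, or the square row for $d=q$ gives $P(q)=0$. The square rows then give every $P(d)=0$, and the pair rows give every $T(g,d)=0$.

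**Condition (C2).** A solution of (8) is
$$c=-2,\qquad P\equiv1,\qquad U\equiv0,\qquad T(g,d)=-1/\beta_d\quad(1\le g<d\le q).\tag{9}$$
As $\theta\to0$, we have $H=-\theta^{-1}H_1+O(1)$, where
$$\begin{aligned}
\tfrac12H_1(u,u)&=\sum_{g=1}^{q-1}(u_gu_q+u_{-g}u_{q-g}+u_{-g}u_{-q})\\
&=\sum_{g=1}^{q-1}(u_{-g}+u_q)(u_{q-g}+u_{-q})-(q-1)u_qu_{-q}.
\end{aligned}$$
This form is nondegenerate in $u_{\pm1},\dots,u_{\pm q}$. The block of $H$ on the remaining indices of $I$ is $(-2)$ for odd $L$ and $\left(\begin{smallmatrix}0&1\\1&-2\end{smallmatrix}\right)$ for even $L$. Hence $\theta^{2q}\det H|_I$ has a nonzero limit, and (C2) holds for small $\theta$.

**Condition (C3).** For consecutive elements $d<d+j$ of $D$,
$$H(y_{q+d},\delta_{-j})=\beta_dT(j,d+j)+\beta_{d^*}T(q-j,q)+P(j)=1-\frac{\beta_d}{\beta_{d+j}}-\frac{\beta_{d^*}}\theta<0.\tag{10}$$

### A.3 The case $L=6k+2$

Now $q=2k$, $h=3k+1$ and $D=\{1,\dots,q+1\}\setminus\{k+1\}$. Keep the full system, the order and the definition of $\beta$. Keep (7), and hence the rows (8), for $2\le d\le q$. For the two extreme elements of $A$, put
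$$y_{2q+1}=\delta_{k+1}-\delta_k+\delta_h+\delta_{-q},\qquad y_{q+1}=\delta_{h+1}-\delta_h+\delta_{-k}+\delta_1.$$
They contribute $2k-1$ pair rows,
$$\begin{aligned}
&T(g,k+1)-T(g,k)&&(1\le g<k),\\
&-T(k,k+1)+U(k+1)+U(q)&&(g=k+1),\\
&T(k+1,g)-T(k,g)+U(g)&&(k+1<g\le q),
\end{aligned}\tag{11}$$
and two square rows, which are twice
$$-T(k,k+1)+2U(k+1)+U(q)\qquad\text{and}\qquad T(k,k+1).\tag{12}$$

**Condition (C1).** To the pivots of the retained rows (8), add the $2k+1$ coordinates $T(g,k+1)$, $U(g)$ and $P(k+1)$. The middle row of (11) and the rows (12) give $T(k,k+1)=U(k+1)=U(q)=0$.

The square rows of (8) give $P(q)=0$, and then $P(d)=0$ for $d\ne k+1$. Its pair rows give $T(k,q)=0$ and $T(k+1,q)=-P(k+1)/\theta$. The row $g=q$ of (11) now forces $P(k+1)=0$. All pivots of (8) therefore vanish, and (11) eliminates the rest.

**Conditions (C2) and (C3).** Use (9), changing only $T(k,k+1)$ to zero. Since $k\ge3$, we have $\beta_k=\beta_{k+1}$, so all rows vanish. The proof of (C2) is unchanged. Formula (10) covers all the required pairs except the first and the last. For those,
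$$\mu_{1,2}=T(k-1,k)+T(1,2)<0,\qquad \mu_{2k-1,2k}=1-(1-\theta)/\theta<0.$$

### A.4 The case $L=6k$

Here $q=2k-1$ and $h=3k$, and we use the half system. List first the elements $2k+d$, $d\in\{1,\dots,q\}\setminus\{k\}$, in increasing order, then $2k$, then $4k$. For free parameters $\beta_d\ne0$ and $\alpha$, put
$$\begin{aligned}
y_{2k+d}&=\beta_d\delta_d+\beta_{2k-d}\delta_{-2k}+e,\\
y_{4k}&=2\delta_k+\delta_h+\alpha\delta_{-k}+e,\qquad y_{2k}=2\delta_h+\delta_{-k}+\alpha\delta_k+e.
\end{aligned}$$
With $j$ ranging over $1,\dots,k-1$, the rows are
$$\begin{aligned}
\text{(a)}\ \ &\beta_dT(g,d)+P(g)\qquad(1\le g<d\le q,\ d\ne k,\ g\ne d-k),\\
\text{(b)}\ \ &c+2\beta_{k+j}P(k+j),\\
\text{(c)}\ \ &c+2(2+\alpha)P(k)+2P(h),\\
\text{(d)}\ \ &2T(k,k+j)+U(k+j)+P(k+j),\\
\text{(e)}\ \ &2U(2k-j)+T(j,k+j)+P(k+j),\\
\text{(f)}\ \ &2T(j,k)+\alpha T(k,k+j)+P(j),\\
\text{(g)}\ \ &T(k-j,k)+\alpha T(j,k+j)+P(j).
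\end{aligned}$$

**Condition (C1).** There are $2k^2-1$ rows and $2k^2+1$ named coordinates. Take all named coordinates except $c$ and $P(k)$ as pivots. Rows (b) and (c) give $P(k+j)=P(h)=0$. Rows (a) with $g=k$, then (d) and (e), give $T(k,k+j)=U(k+j)=T(j,k+j)=0$. Rows (f) and (g) give $P(k-j)=2P(j)$ for every $j$, so $P(j)=T(j,k)=0$. Rows (a) eliminate the rest.

Consequently there is a unique solution with $P(k)=1$ and any prescribed $c$. It is rational in $(\beta,\alpha,c)$. It suffices to show separately that each quantity in (C2) and (C3) is not identically zero.

Write $z_d=1/\beta_d$. At $c=0$, solving in the same order gives
$$\begin{gathered}
P(k+j)=0,\quad P(h)=-2-\alpha,\quad T(k,k+j)=-z_{k+j},\quad U(k+j)=2z_{k+j},\\
T(j,k+j)=-4z_{2k-j},\qquad P(j)=\tfrac{7\alpha}3(2z_{2k-j}+z_{k+j}).
\end{gathered}\tag{13}$$

**Condition (C2).** Take $c=\alpha=0$ and every $z_d=1$. The coordinates $T$ not listed in (13) then vanish, and (6) gives
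$$\begin{aligned}
\tfrac12H(u,u)={}&u_\infty(u_k+u_{-k}-2u_h)-\sum_{j=1}^{k-1}\big[u_j(4u_{k+j}+u_{-k})+u_{j-k}(u_{j-2k}+4u_k)\big]\\
&+\sum_{j=1}^{k-1}\big[2u_{k+j}u_{j-2k}+(2u_h-u_k)u_{k+j}+(2u_h-4u_{-k})u_{j-2k}\big].
\end{aligned}$$
The variables $u_\infty,u_j,u_{j-k}$ occur only as multipliers of independent linear forms in the other variables. So $H$ is nondegenerate exactly when the last sum is nondegenerate on the common kernel of these forms. On that kernel, $2u_h=u_k+u_{-k}$, $u_{k+j}=-u_{-k}/4$ and $u_{j-2k}=-4u_k$. The sum becomes
$$(k-1)\big(14u_ku_{-k}-4u_k^2-\tfrac14u_{-k}^2\big),$$
which is nondegenerate.

**Condition (C3).** For consecutive $d<d+j$ in $\{1,\dots,q\}\setminus\{k\}$, we have $j\le2$, and row (a) gives
$$H(y_{2k+d},\delta_{-j})=P(j)(1-\beta_d/\beta_{d+j}).$$
By (13), this is not identically zero. Moreover,
$$M=\begin{pmatrix}P(q-1)&P(2)\\P(q)&P(1)\end{pmatrix},\qquad \det M=-\frac c2\big(z_{q-1}P(1)-z_qP(2)\big).$$
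At $c=0$ the last factor equals $\frac{7\alpha}3(z_{q-1}z_{k+1}-z_qz_{k+2})$, which is not identically zero. Together with the following lemma, this proves the proposition. ∎

**Lemma A.1.** *Conditions (C1)–(C3) imply (H1) for the half system and (H2) for the full system.*

*Proof.* We repeatedly use a continuity principle. Suppose a matrix depends continuously on a parameter and has full row rank at zero. Then it has full row rank nearby, and each vector in its kernel at zero is a limit of nearby kernel vectors, obtained by orthogonal projection.

In particular, by adding a small multiple of $e$ to every $y_a$, we may assume that each $y_a$ has a nonzero $e$-coordinate.

**Step 1: introducing scales.** Put $t_{a_i}=\eta^{-\kappa_i}$, where $\kappa_{2r-1}=10r$ and $\kappa_{2r}=10r+1$. Replace the pair rows by
$$t_aH(y_a,\delta_{a-b})-t_bH(y_b,\delta_{b-a}).\tag{14}$$
In the half system, also replace $Q_a$ by $t_aQ_a-t_{-a}Q_{-a}$. After division by the larger of the two scales, each new row tends to the old one as $\eta\to0$. For small $\eta$, the new rows are thus independent and have a solution close to $F$, which still satisfies (C2).

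For this solution define $\mathcal B_{ij}=t_{a_i}H(y_{a_i},\delta_{a_i-a_j})$. The diagonal vanishes, as do the entries of the exceptional pair. By (14), $\mathcal B$ is symmetric. For $i<j$, we have $\mathcal B_{ij}=\eta^{-\kappa_i}(\mu_{i,j}+o(1))$.

Multiply row and column $i$ by $\eta^{\pi_i}$, where $\pi_{2r-1}=\pi_{2r}=5r$. If $L=6k$, replace the last four exponents by $5k-5,\,5k-4,\,5k-5,\,5k-5$. The resulting matrix tends to a block diagonal matrix with blocks $\mu_{2r-1,2r}\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. When $L=6k$, the last two blocks are replaced by $\left(\begin{smallmatrix}0&M\\M^T&0\end{smallmatrix}\right)$. By (C3), $\mathcal B$ is invertible for small $\eta$. Fix such an $\eta$ and call the solution $F$ again.

**Step 2: sparse signals.** Put
$$v_a=t_{-a}^{-1}\delta_0+t_a^{-1}\delta_a+\epsilon y_a.$$
Since $v_{-a}=\tau^{-a}v_a$, these vectors represent $k$ signals. On $V_0$, the form $R_a(u)=\frac12t_at_{-a}F(v_a,v_a,u)$ equals
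$$F(\delta_0,\delta_a,u)+\epsilon\big(t_aF(\delta_0,y_a,u)+t_{-a}F(\delta_a,y_a,u)\big)+\tfrac{\epsilon^2}2t_at_{-a}F(y_a,y_a,u).\tag{15}$$
Consider the rows $R_a(\delta_i)$, $i\in\mathbb Z_L$, counting the identical rows $R_a(\delta_i)$ and $R_{-a}(\delta_{i-a})$ once. For the full system, also include $R_a(e)=R_{-a}(e)$. We perform row operations that are invertible for $\epsilon\ne0$.

The rows with $i\notin\{0,a\}$ correspond bijectively to translation classes of triangles in $\mathbb Z_L$ with a marked side whose difference lies in $A$. Each tends to the coordinate of its triangle. A triangle with one such side gives one row. So does the triangle $\{0,2k,4k\}$ when $L=6k$, which is the only one with three such sides. A triangle with exactly two such sides is a translate of $\{0,-a,-b\}$ for a unique pair $\{a,b\}\subset A$ with $a-b\notin A$. It gives the two rows $R_a(\delta_{a-b})$ and $R_b(\delta_{b-a})$. Keep one, and replace the other by their difference divided by $\epsilon$. By (15), the new row tends to (14), modulo long coordinates.

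Next, let $\Lambda_a=F(\delta_0,\delta_a,y_a)=\Lambda_{-a}$. Then
$$R_a(\delta_0)=\epsilon t_{-a}\big(\Lambda_a+\tfrac\epsilon2t_aQ_a\big).$$
The rows $R_a(\delta_0)$ and $R_{-a}(\delta_0)$ are therefore equivalent to
$$\Lambda_a+\tfrac\epsilon2t_aQ_a\qquad\text{and}\qquad t_aQ_a-t_{-a}Q_{-a}.\tag{16}$$
The first tends to a nonzero multiple of $[0,a,\infty]$, modulo long triangles.

For the full system, replace $R_a(e)$ by
$$R_a(y_a)=\Lambda_a+\epsilon(t_aQ_a+t_{-a}Q_{-a})+O(\epsilon^2).$$
Subtract the first row of (16) and divide by $\epsilon$. The limit is $\frac12t_aQ_a+t_{-a}Q_{-a}$. Together with the second row of (16), it is equivalent to the pair $Q_a,Q_{-a}$.

The limiting rows are thus equivalent to all the long coordinates together with the rows of Step 1, so they are independent. For small $\epsilon\ne0$, the original rows are independent on $V_0$ and have a solution $F_\epsilon\to F$.

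Consider $H_\epsilon=F_\epsilon(\delta_0,\cdot,\cdot)$ on the $L$ indices $I\cup A$. By (15) and (16), its entries with an index in $A$ are $O(\epsilon)$. More precisely, the equations $R_{a_i}(\delta_{a_i-a_j})=0$ give
$$H_\epsilon(\delta_{-a_i},\delta_{-a_j})=-\epsilon\mathcal B_{ij}+o(\epsilon).$$
Hence $\epsilon^{-2k}\det H_\epsilon\to\det H|_I\cdot\det\mathcal B\ne0$. Fix a small $\epsilon\ne0$.

**Step 3: the remaining signal.** For $v_0=\delta_0$, the $L+1$ forms $F(v_0,v_0,\delta_i)$, $i\in\mathbb Z_L\cup\{\infty\}$, are exactly the degenerate coordinates. Together with the rows $F(v_a,v_a,\delta_i)$ of Step 2, they are independent on $V$.

Replace $v_0$ by $\delta_0+\zeta e$ with $\zeta\ne0$ small. Independence persists, and there is a solution $F'$ for which $F'(v_0,\cdot,\cdot)$ has rank at least $L$. Its kernel contains $v_0$, so it is nondegenerate on the complement $\mathbb C^L$ of $v_0$. Rescale $v_0$ and one $v_a$ from each pair $\pm a$ to have $e$-coordinate one. Formula (5) gives the claim. ∎

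## Appendix B. Proof of Theorem 3.1

We begin with the second assertion. If $K\ge\lfloor L/6\rfloor+2$, then $KL\ge L^2/6+7L/6>N$, by (2) and $L\ge19$. On the generic set where $d\Phi_w$ has maximal rank, the constant rank theorem gives real fibers of positive dimension.

For the first assertion we work over $\mathbb C$. This suffices because the real points are Zariski dense. Put
$$W(x)=\{f\in V:\nabla f(x_j)=0\text{ for all }j\}.$$
The set where the $KL$ defining forms are independent is nonempty and Zariski open, by (H1). Over it, the spaces $W(x)$ form a vector bundle with irreducible total space. The function $\det\nabla^2f(x_1)$ is not identically zero on this bundle. By symmetry, neither is $\det\nabla^2f(x_j)$ for any $j$. So there is a nonempty Zariski-open set $\mathcal X$ on which the forms are independent and some $f\in W(x)$ has invertible Hessians at all the $x_j$.

The differential $d\Phi_w$ is injective on $\mathcal X$. Hence the closure $Z$ of the image of $\Phi_w$ is irreducible of dimension $KL$. Remove from $Z$ its singular locus and the closure of $\Phi_w(\mathcal X^c)$, both of smaller dimension. Let $\mathcal G_w$ be the preimage of what remains.

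Take $x\in\mathcal G_w$ and $x'$ with $\Phi_w(x')=\Phi_w(x)$. Both lie in $\mathcal X$, and $\Phi_w$ is a local biholomorphism into $Z$ at each of them. There is therefore a holomorphic map $\psi$ near $x$ with $\psi(x)=x'$ and $\Phi_w\circ\psi=\Phi_w$. The space $W(u)$ is the annihilator of the tangent space of $Z$ at $\Phi_w(u)$, so
$$W(u)=W(\psi(u))\qquad\text{for }u\text{ near }x.\tag{17}$$

Choose $f_0\in W(x)=W(x')$ with invertible Hessians at all the $x_j$ and $x'_j$. This is possible because each requirement is a nonempty Zariski-open condition on the same vector space. For $f$ in a small ball around $f_0$ in $V$, the implicit function theorem gives unique nearby critical points $x_j(f)$ and $x'_j(f)$, holomorphic in $f$. By (17), $\psi(x(f))$ consists of critical points of $f$, so it equals $x'(f)$. Thus
$$\sum_jw_j\,m(x_j(f))=\sum_jw_j\,m(x'_j(f))\tag{18}$$
throughout the ball.

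Group these $2K$ branches according to whether they are identically shifts of one another. After shrinking the ball, $x(f)$ and $x'(f)$ stay in $\mathcal X$, so Lemma B.1 applies to representatives of the groups. Each group therefore has the same total weight on both sides of (18).

Independence of the forms implies that the $x_j$ lie in distinct orbits, and likewise the $x'_j$. So each group contains exactly one branch from each side, with equal weights. Evaluating at $f_0$ gives $x'\in G_wx$. ∎

**Lemma B.1.** *Let $\mathcal O\subset\mathbb C^L$ be the set where $dm$ is injective. Let $z_1(f),\dots,z_p(f)\in\mathcal O$ be critical points of $f$, depending holomorphically on $f$ in an open ball of $V$. Suppose that no two are identically shifts of one another. If constants $\lambda_i$ satisfy $\sum_i\lambda_im(z_i(f))=0$ on the ball, then all $\lambda_i$ vanish.*

*Proof.* Let $\Omega$ be the set of $f$ for which the $L$ quadrics $F(v,v,\delta_i)=0$, $i\in\mathbb Z_L$, meet transversally in $\mathbb P(E)$ and have no common point at infinity. Its complement is the projection of a closed subvariety of $V\times\mathbb P(E)$, so $\Omega$ is Zariski open. By Bézout's theorem and the implicit function theorem, the critical points form a covering of $\Omega$ with $2^L$ sheets.

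Write $\Sigma(x)=\sum_ix[i]$ and consider
$$f_\alpha(x)=\frac13\sum_ix[i]^3-\frac\alpha3\Sigma(x)^3-\Sigma(x).$$
Its critical equations are $x[i]^2=1+\alpha\Sigma(x)^2$. Their solutions are
$$x=r\omega,\qquad \omega\in\{\pm1\}^L,\qquad r^2\big(1-\alpha\Sigma(\omega)^2\big)=1.$$
If $\alpha\Sigma(\omega)^2\ne1$ for every $\omega$, there are $2^L$ distinct solutions and none at infinity. They are then simple by Bézout's theorem, so $f_\alpha\in\Omega$.

Let $\omega_0=\mathbf 1-2\delta_0$, and let $\alpha$ increase to $(L-2)^{-2}$ along a short interval. Exactly two orbits of critical points become unbounded. They are the orbits of $\pm r_\alpha\omega_0$, where $r_\alpha=(1-\alpha(L-2)^2)^{-1/2}$.

For $r\ne0$, the point $r\omega_0$ belongs to $\mathcal O$. Indeed, for each $j$, the gradient of the invariant polynomial $\sum_i(x[i]-r)^2(x[i+j]-r)$ at that point is a nonzero multiple of $\delta_j$.

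The set
$$\mathcal J=\{(f,z):f\in\Omega,\ z\in\mathcal O,\ \nabla f(z)=0\}$$
is a nonempty Zariski-open subset of a vector bundle over $\mathcal O$. It is therefore a connected complex manifold. Choose $f_*\in\Omega$ in the given ball such that the $z_i(f_*)$ lie in distinct orbits. Join $(f_*,z_1(f_*))$ to $(f_\alpha,r_\alpha\omega_0)$ by a path in $\mathcal J$.

Continue all the branches along the projection of this path to $\Omega$. They remain in distinct orbits, since shifts act as automorphisms of the covering. The linear relation persists by analytic continuation. Letting $\alpha$ increase, we obtain
$$\lambda_1m(r_\alpha\omega_0)+\lambda'm(-r_\alpha\omega_0)=O(1),$$
where $\lambda'$ is either zero or one of the other coefficients. Evaluate this on the polynomials $\Sigma^2$ and $\Sigma^3$. Since $r_\alpha\to\infty$, we get $\lambda_1+\lambda'=0$ and $\lambda_1-\lambda'=0$. Hence $\lambda_1=0$, and the same argument applies to every index. ∎

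## Appendix C. Proof of Theorem 3.2

If $K>\lceil L/6\rceil$, there are $K(L+1)-1\ge L^2/6+7L/6>N$ parameters, and the constant rank theorem applies as before.

Otherwise (H2) holds, and we follow the contact-locus argument of [8, 9]. Regard $\Phi(w,x)=\Phi_w(x)$ as a map with unrestricted complex weights. Let $W_0(x)$ be the space of $f\in V$ that vanish, with their gradients, at all the $x_j$. Repeat the construction leading to (17), with $W_0$ in place of $W$ and with nonzero weights. If $(w,x)$ is generic, any pair $(w',x')$ with the same image extends to a holomorphic map $(\nu,u)\mapsto(\nu',u')$ near $(w,x)$ such that
$$\Phi(\nu',u')=\Phi(\nu,u),\qquad W_0(u')=W_0(u).$$
At both $u$ and $u'$, the $K(L+1)$ forms are independent, and some element of $W_0$ has invertible Hessians at all $K$ points.

Fix $u$. The $u'_j$ are isolated critical points of an element of the fixed space $W_0(u)$, so they do not move with $\nu$. Varying $\nu$ shows that the $m(u_j)$ and the $m(u'_j)$ span the same $K$-dimensional space $\Pi$.

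Write $m(u'_1)=\sum_j\lambda_j(u)m(u_j)$ and differentiate in $u_j$. Whenever $\lambda_j\ne0$, we obtain
$$\operatorname{Im}dm(u_j)\subset\operatorname{Im}dm(u'_1)+\Pi.$$
Two nonzero coefficients would place a space of dimension $2L+K$ inside one of dimension $L+K$. So only one coefficient is nonzero, and evaluation on the constant polynomial shows that it equals one.

Thus each $m(x'_i)$ equals some $m(x_j)$. By the case $K=1$ of Appendix B, $x'_i$ is a shift of $x_j$ for generic $x$. Linear independence shows that this matching is a bijection and that the weights agree. All the excluded sets are stable under rescaling $w$, so the conclusion also holds generically on $\sum_jw_j=1$. ∎

## Appendix D. Proof of Theorem 4.1

There is a constant $C_1$ such that
$$\rho(x',x)\le C_1\|\Phi_w(x')-\Phi_w(x)\|\qquad(x\in\mathcal C,\ \|x'\|\le B).$$
Otherwise, take a convergent sequence of pairs along which the ratio of the moment distance to $\rho$ tends to zero. The two limits have the same moments. By Theorem 3.1, after applying a fixed element of $G_w$, they coincide. Near this common limit $d\Phi_w$ is injective, so $\Phi_w$ is bi-Lipschitz there, which is a contradiction.

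The definition of $\widehat x$ now gives $\rho(\widehat x,x)\le2C_1\|\widehat\Phi-\Phi_w(x)\|$. Each coordinate of $\widehat\Phi$ is an unbiased average of $n$ variables of variance $O(\sigma^6)$, uniformly on $\mathcal C$ and for $\sigma\ge1$. Since also $\rho(\widehat x,x)\le2B$, the result follows. ∎

## Appendix E. Proof of Theorem 5.1

We use the moment-matching method of [5]. There are fewer than $KL$ linearly independent homogeneous invariants of degrees $1,\dots,d-1$. For $d=3$ their number is $\lfloor L/2\rfloor+2$, and for $d=4$ this is the count in Appendix B. By the constant rank theorem, $\mathcal C$ contains a smooth unit-speed curve $x(t)$ along which the moments of order less than $d$ are constant. Since $G_wx(0)$ is finite, $\rho(x(t),x(0))\ge t/2$ for small $t>0$.

Let $X_t$ be $\tau^sx_J(t)$ minus its mean, which does not depend on $t$. Under the natural coupling, $\|X_t-X_0\|\le t$, and $\|X_t\|\le b$ for a constant $b$. Relative to $\gamma=\mathcal N(0,\sigma^2\mathrm{Id})$, the centered observation has density
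$$p_t(y)=\mathbb E\exp\Big(\frac{\langle y,X_t\rangle}{\sigma^2}-\frac{\|X_t\|^2}{2\sigma^2}\Big).$$
Jensen's inequality gives $p_0\ge e^{-b^2/2}$. Also $\int p_tp_{t'}\,d\gamma=\mathbb E\exp(\langle X_t,X'_{t'}\rangle/\sigma^2)$, where $X'$ is an independent copy. Expanding the exponential yields
$$\chi^2(p_t,p_0)\le e^{b^2/2}\sum_{j\ge d}\frac{\|\mathbb EX_t^{\otimes j}-\mathbb EX_0^{\otimes j}\|^2}{j!\,\sigma^{2j}}\le e^{b^2/2}\sum_{j\ge d}\frac{j^2b^{2j-2}t^2}{j!\,\sigma^{2j}}\le\frac{C_2t^2}{\sigma^{2d}}.$$

Take $t=c_0\min(1,\sigma^d/\sqrt n)$ with $c_0$ small. The Kullback–Leibler divergence between the two samples is at most $C_2c_0^2$, so their total variation distance is at most $1/2$. Le Cam's two-point inequality bounds the minimax risk below by a constant times $t^2$. ∎
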